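\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Continuum limits and Brownian fluctuations\\ for sorting within Pareto fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nondominated sorting divides $n$ random points in the plane into Pareto fronts whose shapes are governed by a Hamilton-Jacobi equation. Abbasi, Calder and Oberman conjectured that the rank of a point \emph{within} its own front is governed by a pair of linear transport equations. We prove both continuum limits for every positive $C^2$ density, with shocks allowed, and we show by example that continuity of the density is not enough. We also identify the error. Along a single front it is asymptotically a Brownian motion whose variance is half the limiting rank, for every such density. In particular, the size of a deep pile in patience sorting is asymptotically normal. The proofs rest on an exact formula for the law of one front that remains valid for nonuniform densities.
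\end{abstract}

\section{Introduction}

Nondominated sorting ranks multivariate data by removing successive sets of minimal points, called Pareto fronts. It is a basic step in evolutionary multiobjective optimization \cite{deb}. In the plane, the same layers appear in probability as the lines of Hammersley's process and in combinatorics as the piles of patience sorting \cite{AD99}.

For a random sample, the location of the fronts is well understood: they approach the level curves of the solution of a Hamilton-Jacobi equation \cite{CEH}. Abbasi, Calder and Oberman \cite{ACO} asked for a similar description of the position of a point along its front, which measures the trade-off between the two objectives. They derived two transport equations by a heuristic argument and built an anomaly classifier on them. Their simulations showed errors of order about $n^{-1/4}$, and they left the proof as their first open problem.

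The Hamilton-Jacobi limit counts the points in a band made of many fronts, but it does not see one front, which holds a fraction of order $n^{-1/2}$ of the sample. Moreover, the rank within a front can go up or down when a point is added. The comparison principle behind the Hamilton-Jacobi limit is therefore unavailable.

This paper has two goals. The first is to settle the planar conjecture. We prove both limits for positive $C^2$ densities, with error $O(n^{-1/4}\sqrt{\log n})$ away from the axes, and we construct a positive continuous density for which the conjecture fails. The second is to determine the fluctuations. We prove that the error along a front is Brownian, with a law that depends on the density only through the limiting rank. Thus $1/4$ is the exact exponent.

The main idea is to fix the $k$th front and sort the outer corners of the earlier fronts in the reverse direction. This gives a formula for the probability density of the $k$th front. The formula shows that the logarithmic derivatives of this density with respect to the positions of its roughly $\sqrt n$ points have a very small total size. An integration by parts then yields a Gaussian identity for the number of points.

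Section \ref{sec:prev} reviews earlier work and Section \ref{sec:main} states the results. In Section \ref{sec:loc} we locate the fronts, and in Section \ref{sec:law} we study the law of one of them. Section \ref{sec:conv} proves the limit theorems, and Section \ref{sec:counter} gives the counterexample.

\section{Previous work}\label{sec:prev}

\subsection{Nondominated sorting}

Write $x\leqq y$ if $x_1\le y_1$ and $x_2\le y_2$. Let $L(P)$ be the size of a longest chain in a finite set $P\subset\R^2$. The $k$th front $\F_k$ of $P$ consists of the points at which the longest chain ending there has size $k$. Each front is an antichain.

Let $X_1,\dots,X_n$ be i.i.d.\ with a positive continuous density $f$ on $[0,1]^2$, and let $U_n(x)$ be the size of a longest chain of sample points below $x$. Define
\[d_f(p,q)=\sup_\gamma\, 2\int_0^1\sqrt{f(\gamma)\gamma_1'\gamma_2'}\,ds,\qquad u(x)=d_f(0,x),\]
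where $\gamma$ runs over nondecreasing Lipschitz curves from $p$ to $q$. Extending work of Deuschel and Zeitouni \cite{DZ}, Calder, Esedo\=glu and Hero \cite{CEH} proved that $n^{-1/2}U_n\to u$ uniformly with probability one, and that $u$ is a viscosity solution of
\begin{equation}\label{eq:HJ}
u_{x_1}u_{x_2}=f.
\end{equation}
Cook and Calder \cite{CC} obtained algebraic rates in all dimensions, together with semiconvexity estimates. We need a planar rate faster than $n^{-1/4}$, and we prove one in Lemma \ref{lem:rate}.

We use two facts about the longest chain $L$ of a homogeneous Poisson process in a rectangle, with $a$ points on average:
\begin{align}
\E|L-2\sqrt a|^\beta&\le C_\beta(1+a)^{\beta/6}\qquad(\beta\ge1),\label{eq:BDJ}\\
\P(L\ge j)&\le a^j/(j!)^2.\label{eq:first}
\end{align}
The first is the Poissonized form of the moment convergence theorem of Baik, Deift and Johansson \cite[Theorem 1.2]{BDJ}. The second is a union bound and also holds for antichains. It gives $\E e^{\theta L}\le\exp(2\sqrt{e^\theta a})$.

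\subsection{Sorting within fronts}

Number the points of each front from left to right. Let $V_n(X_i)$ be the number given to $X_i$, and let $W_n(X_i)$ be $V_n(X_i)$ divided by the size of its front. Put $\nabla^\perp u=(u_{x_2},-u_{x_1})$. The conjecture of \cite[Section 3]{ACO}, formulated for continuous $f$, is that $n^{-1/2}V_n\to v$ and $W_n\to w$, where
\begin{align}
\nabla v\cdot\nabla^\perp u&=f\quad\text{in }(0,1)^2,&v&=0\quad\text{on }\{x_2=1\},\label{eq:T}\\
v\,\nabla w\cdot\nabla^\perp u&=wf\quad\text{in }(0,1)^2,&w&=1\quad\text{on }\{x_1=1\}.\label{eq:TW}
\end{align}
The first limit is conjectured to be uniform. As noted in \cite{ACO}, the second cannot be uniform near $(1,1)$.

For uniform samples, Aldous and Diaconis began the asymptotic study of the piles \cite{AD99}. They also proved that the fronts cross a line near a fixed point in an asymptotically Poisson pattern \cite{AD95}; see also \cite{CG}. Central limit theorems for the size of the \emph{first} front are classical; see \cite{BDHT}. We know of no earlier proof of the conjecture, and of no fluctuation theorem for the size of a front at depth of order $\sqrt n$, even when $f=1$.

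The passage from a front to its outer corners is Viennot's shadow line construction \cite{V}. For constant intensity it underlies the multilayer growth model of Pr\"ahofer and Spohn \cite{PS} and the Burke theorem of Cator and Groeneboom \cite{CG}. Here we use it with a variable intensity. The deduction of normality from an integration by parts identity follows Stein \cite{Stein}.

\section{Continuum limits and fluctuations}\label{sec:main}

Except in Theorem \ref{thm:counter} and its proof, we assume:
\begin{itemize}
\item[(H)] The density $f$ is positive and $C^2$ on a neighborhood of $[0,1]^2$.
\end{itemize}
Extend $f$ from the square to a positive $C^2$ function on $\R^2$ that equals $1$ outside $(-1,2)^2$. This extends $u$ to the quadrant. By Lemma \ref{lem:curves} below, each level set $\{u=t\}$, $t>0$, is the graph of a decreasing, locally Lipschitz function $h_t$. Let $a_t=h_t^{-1}(1)$ and
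\[\Lambda(t,a)=\int_{a_t}^a\sqrt{f(s,h_t(s))\,|h_t'(s)|}\,ds.\]
The limits are
\begin{equation}\label{eq:vw}
\boxed{v(x)=\Lambda(u(x),x_1),\qquad w(x)=\frac{\Lambda(u(x),x_1)}{\Lambda(u(x),1)},}
\end{equation}
with $v=0$ on the axes.

\begin{theorem}[Continuum Limits]\label{thm:lln}
Assume {\rm(H)}.
\begin{enumerate}
\item[(i)] The function $v$ is continuous on $[0,1]^2$. It is the only locally Lipschitz function on $(0,1]^2$ that solves \eqref{eq:T}, the equation being understood almost everywhere. In the same sense, $w$ is the only solution of \eqref{eq:TW} on $(0,1]^2\setminus\{(1,1)\}$.
\item[(ii)] With probability one, $\max_i|n^{-1/2}V_n(X_i)-v(X_i)|\to0$.
\item[(iii)] For every compact $\mathcal K\subset(0,1]^2$ and $\beta>0$ there is $C$ such that, for $n\ge2$,
\[\max_{X_i\in\mathcal K}|n^{-1/2}V_n(X_i)-v(X_i)|\le Cn^{-1/4}\sqrt{\log n}\]
with probability at least $1-Cn^{-\beta}$. If $(1,1)\notin\mathcal K$, the same holds for $|W_n-w|$.
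\end{enumerate}
\end{theorem}

No differentiability of $u$ is assumed, here or in the next theorem. Write $\Lambda_+=\max(\Lambda,0)$, with $\Lambda_+(t,0)=0$.

\begin{theorem}[Brownian Fluctuations]\label{thm:clt}
Assume {\rm(H)}, and let $k=k_n$ satisfy $k/\sqrt n\to t\in(0,u(1,1))$. Let $M_n(a)$ be the number of points of $\F_k$ with first coordinate at most $a$. Then
\[n^{-1/4}\Big(M_n(a)-\sqrt n\,\Lambda_+(k/\sqrt n,a)\Big)\ \Longrightarrow\ \mathcal B\big(\tfrac12\Lambda_+(t,a)\big)\]
as processes in the Skorokhod space $D[0,1]$, where $\mathcal B$ is a standard Brownian motion.
\end{theorem}

Informally, $V_n\approx\sqrt n\,v+n^{1/4}\mathcal B(v/2)$ along each front. Dividing by $M_n(1)$ shows that $n^{1/4}(W_n-w)$ is asymptotically $(2\Lambda(t,1))^{-1/2}$ times a Brownian bridge evaluated at $w$.

When $f=1$ we have $\Lambda(t,a)=\frac t2\log(4a/t^2)$, and \eqref{eq:vw} gives the explicit solutions found in \cite{ACO}. In this case $\#\F_k$ is the size of the $k$th pile in patience sorting of a uniformly shuffled deck of $n$ cards. If $k/\sqrt n\to t\in(0,2)$, Theorem \ref{thm:clt} gives
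\[\frac{\#\F_k-m_{n,k}}{\sqrt{m_{n,k}/2}}\Longrightarrow\mathcal N(0,1),\qquad m_{n,k}=k\log\frac{2\sqrt n}{k}.\]

Unlike the Hamilton-Jacobi limit, these results need more than continuity of $f$.

\begin{theorem}[Continuous Densities]\label{thm:counter}
There is a positive continuous density on $[0,1]^2$ for which, with probability one, no continuous function $\hat v$ satisfies $\max_i|n^{-1/2}V_n(X_i)-\hat v(X_i)|\to0$.
\end{theorem}

\subsection{The transport equations}

The letters $c,C$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:curves}
On compact subsets of $(0,\infty)^2$, the functions $u$ and $\Lambda$ are Lipschitz, and $c\le u_{x_i}\le C$ almost everywhere. Locally uniformly in $t$, the derivative $h_t'$ is locally of bounded variation and locally satisfies $-C\le h_t'\le-c$.
\end{lemma}

\begin{proof}
After scaling the coordinates, $u(x)$ is the supremum of
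\[2\sqrt{x_1x_2}\int_0^1\sqrt{f(x_1\gamma_1,x_2\gamma_2)\gamma_1'\gamma_2'}\,ds\]
over curves from $0$ to $(1,1)$. These functions of $x$ are locally bounded in $C^2$, uniformly in $\gamma$. So $u$ is locally Lipschitz and semiconvex, and it is comparable to $\sqrt{x_1x_2}$. Equation \eqref{eq:HJ} holds almost everywhere and gives the lower bound on $u_{x_i}$. Hence $h_t(a)$ is well defined and locally Lipschitz in $(t,a)$, with the stated slope bounds.

By semiconvexity, $u\le t+Cr^2$ at the midpoint of the two points $(a\pm r,h_t(a\pm r))$. Thus $h_t(a+r)+h_t(a-r)-2h_t(a)\le Cr^2$, and $h_t'$ has bounded variation.

For any two functions $h,\tilde h$ with these bounds on a bounded interval $I$,
\begin{equation}\label{eq:stab}
\Big|\int_I\sqrt{f(s,h)|h'|}\,ds-\int_I\sqrt{f(s,\tilde h)|\tilde h'|}\,ds\Big|\le C\|h-\tilde h\|_\infty.
\end{equation}
To see this, write $|h'|^{1/2}-|\tilde h'|^{1/2}=(\tilde h-h)'/(|h'|^{1/2}+|\tilde h'|^{1/2})$ and integrate by parts. It follows that $\Lambda$ is locally Lipschitz.
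\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}(i)]
The set $\{u\le t\}\cap[0,1]^2$ is covered by two rectangles of area $Ct$. By the Cauchy-Schwarz inequality, $v\le C\sqrt u$, so $v$ is continuous at the axes.

The change of variables $(t,a)=(u(x),x_1)$ is locally bi-Lipschitz and turns $\nabla^\perp u\cdot\nabla$ into $u_{x_2}\partial_a$. Thus \eqref{eq:T} reads
\[\partial_av=f/u_{x_2}=\sqrt{f\,u_{x_1}/u_{x_2}}=\sqrt{f|h_t'|},\qquad v=0\text{ at }a=a_t.\]
Its only locally Lipschitz solution is $\Lambda$. Similarly, \eqref{eq:TW} reads $\partial_a(w/v)=0$ with $w=1$ at $a=1$.
\end{proof}

\section{Location of the fronts}\label{sec:loc}

We work with a Poisson sample, scaled to have density of order one. Let $N$ be a large real number, which will be close to $\sqrt n$. Let $\Pi$ be a Poisson process on $Q=(0,2N)^2$ with intensity $\rho(z)=f(z/N)$. From now on $\F_k$ denotes a front of $\Pi$ unless we say otherwise. Put $L(p,q)=L(\Pi\cap(p,q])$, where $(p,q]$ is the half-open rectangle, and $U(z)=L(0,z)$.

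An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-\beta})$ for every $\beta$. We fix
\[\eps=0.001,\qquad\Delta=N^{0.46},\qquad R=N^{0.52}.\]
These exponents are not optimized; all errors only need to be a power smaller than $\sqrt N$. Estimates for one rectangle will be applied to all rectangles at once. This is justified by a union bound over a grid of polynomially small mesh and the monotonicity of $L$.

\begin{lemma}\label{lem:rate}
W.o.p., $|U(z)-Nu(z/N)|\le CN^{5/11+\eps}$ for all $z\in\overline Q$.
\end{lemma}

\begin{proof}
Put $r=N^{9/11}$, $\eta=r^2/N^2$ and $b=r^{1/3}N^\eps$. We claim that w.o.p.
\begin{equation}\label{eq:box}
|L(p,q)-d_\rho(p,q)|\le Cb\quad\text{whenever $[p,q]\subset\overline Q$ has area at most }r^2.
\end{equation}
Fix such a rectangle and write
\[\rho(z)=\frac{\rho(z_1,p_2)\rho(p_1,z_2)}{\rho(p)}\,e^{\varphi(z)},\qquad\varphi(z)=\int_{[p,z]}\partial_1\partial_2\log\rho.\]
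Both $L$ and $d_\rho$ are invariant under increasing changes of the separate coordinates. We may therefore take the rectangle to be the unit square and the intensity to be $\lambda e^\varphi$, where $\lambda\le Cr^2$ is constant and $\|\varphi\|_{C^1}\le C\eta$.

Let $\omega=\min\{1,K(\eta+b/\sqrt\lambda)^{1/2}\}$ with $K$ large. On the strip $|x_1-x_2|\le\omega$ the intensity lies between
\[\rho_\pm(x)=\lambda\exp\big(\varphi(x_1,x_1)\pm C\eta\omega\big).\]
Couple the three Poisson processes so that they are nested on this strip. On the whole square all three intensities are $\lambda(1+O(\eta))$. By \eqref{eq:BDJ}, w.o.p.\ their longest chains in every subrectangle of area $s$ have size $2\sqrt{\lambda s}+O(\eta\sqrt\lambda+b)$. The three variational problems satisfy the same estimate. Since
\[\sqrt{x_1x_2}+\sqrt{(1-x_1)(1-x_2)}\le1-\tfrac12(x_1-x_2)^2,\]
all longest chains and all nearly optimal curves stay in the strip when $K$ is large. Hence $L_-\le L\le L_+$ and $d_{\rho_-}\le d_\rho\le d_{\rho_+}$.

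A further change of $x_1$ makes $\rho_\pm$ constant, so $|L_\pm-d_{\rho_\pm}|\le b$ w.o.p. Also
\[d_{\rho_+}-d_{\rho_-}\le C\eta\omega\sqrt\lambda\le C(\eta^{3/2}r+\eta\sqrt{rb})\le Cb.\]
This proves \eqref{eq:box}.

A nondecreasing curve in $\overline Q$ can be cut into $O(N/r)$ pieces, each spanning a rectangle of area at most $r^2$. Apply \eqref{eq:box} along the polygon through a longest chain to bound $U$ from above, and along a nearly optimal curve to bound it from below. The total error is $CbN/r=CN^{5/11+\eps}$.
\end{proof}

The next lemma rules out long vertical steps in a front. Let $e_1,e_2$ be the coordinate vectors.

\begin{lemma}\label{lem:steps}
Fix $c_0>0$ and put $r_0=N^{\eps/2}$. W.o.p., $U(z+r_0e_2)>U(z+e_1)$ whenever $z$ and these two points lie in $[c_0N,2N]^2$.
\end{lemma}

\begin{proof}
Let $q=z+e_1$. By \eqref{eq:BDJ} we may assume, for all $q$ and $r_0\le r\le2\sqrt N$, that every rectangle of area $s$ within distance $2r$ of $q$ has longest chain $2\sqrt{\rho(q)s}+O(\sqrt r)$.

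Join a longest chain in $(0,q]$ into a polygon from $0$ to $q$. Then $L$ is additive along this polygon. Let $q_r=q-r(\theta_r,1-\theta_r)$ be its point at $\ell_1$-distance $r$ from $q$. Choose $r_1=2^jr_0\in[\sqrt N,2\sqrt N]$. Lemmas \ref{lem:curves} and \ref{lem:rate} give $L(q_{r_1},q)=U(q)-U(q_{r_1})\ge cr_1$, so $c\le\theta_{r_1}\le1-c$.

Put $\psi(\theta)=\sqrt{\theta(1-\theta)}$. For $r_0\le r\le r_1/2$, additivity gives
\[2\psi(\theta_{2r})-\psi(\theta_r)-\psi(2\theta_{2r}-\theta_r)\le Cr^{-1/2}.\]
As $\psi$ is uniformly concave, $|\theta_{2r}-\theta_r|\le Cr^{-1/4}$. Summing over dyadic scales shows that $\theta_{r_0}$ also stays away from $0$ and $1$. Therefore
\[U(z+r_0e_2)-U(q)\ge L(q_{r_0},z+r_0e_2)-L(q_{r_0},q)\ge cr_0-C\sqrt{r_0}>0.\qedhere\]
\end{proof}

\subsection{Coordinates along a front}

Fix $0<t_0<u(1,1)<t_1<\min\{u(1,2),u(2,1)\}$, and consider $k$ with $t:=k/N\in[t_0,t_1]$. All estimates below are uniform in such $k$. For a function on $\R$, put
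\[\|g\|_*=\sum_{j\in\Z}\sup_{[j,j+1]}|g|.\]

Take the part of the graph of $Nh_t(\cdot/N)$ in $\overline Q$, continue it with slope $-1$, and mollify at scale one. The resulting function $h$ satisfies $-C\le h'\le-c$ and $\|h''\|_*\le C$ by Lemma \ref{lem:curves}. For a point $(x,y)$ define
\[\sigma(x)=\int_{h^{-1}(2N)}^x\sqrt{\rho(s,h(s))|h'(s)|}\,ds,\qquad\tau(y)=\sigma(h^{-1}(y)),\qquad\ell=\sigma(2N).\]
These coordinates are uniformly bi-Lipschitz, and $cN\le\ell\le CN$. The graph of $h$ becomes the diagonal. The top and right sides of $Q$ become $\tau=0$ and $\sigma=\ell$. We keep the original order, so $\sigma$ increases and $\tau$ decreases along a chain.

The intensity of $\Pi$ becomes $J(\sigma,\tau)=\rho(x,y)/|\sigma'(x)\tau'(y)|$. It is bounded above and below, and on $Q$ it satisfies
\begin{equation}\label{eq:J}
|\partial_\sigma\log J|\le\kappa(\sigma),\qquad|\log J(\sigma,\tau)|\le\Big|\int_\tau^\sigma\kappa\Big|,\qquad\|\kappa\|_*\le C.
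\end{equation}
Here $\kappa=C/N+C|h''|$, restricted to an interval of length $O(N)$, and we used $J(\tau,\tau)=1$.

An antichain $\Gamma$ is now given by $\sigma_1<\dots<\sigma_m$ and $\tau_1<\dots<\tau_m$. Put $\tau_0=0$ and $\sigma_{m+1}=\ell$. The staircase through $\Gamma$ has \emph{inner corners} $(\sigma_i,\tau_i)$, $1\le i\le m$, and \emph{outer corners} $(\sigma_{i+1},\tau_i)$, $0\le i\le m$. For $j=1,2$, let $\G_j$ be the set of nonempty antichains such that
\begin{itemize}
\item[(G1)] every inner and outer corner satisfies $|\sigma-\tau|\le j\Delta$;
\item[(G2)] $\sum_{i:\sigma_i\in I}(1+\tau_i-\tau_{i-1})\le jN^\eps$ for every interval $I$ of length one.
\end{itemize}
Then
\begin{equation}\label{eq:good}
\F_k\in\G_1\quad\text{w.o.p.}
\end{equation}
Indeed, the staircase of $\F_k$ bounds the set $\{U\ge k\}$, so (G1) follows from Lemmas \ref{lem:curves} and \ref{lem:rate}. By Lemma \ref{lem:steps} the staircase descends by at most $CN^{\eps/2}$ over a unit interval. W.o.p.\ every rectangle of this width and height contains at most $CN^{\eps/2}$ points, which gives (G2).

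\section{The law of a single front}\label{sec:law}

\subsection{Reversing the sorting}

We integrate over finite sets with respect to $d\Gamma=\sum_m(m!)^{-1}dz_1\cdots dz_m$, and likewise for finite subsets of a segment. The Mecke formula \cite[Theorem 4.4]{LP} states that, for $\Psi\ge0$,
\[\E\sum_{\Gamma\subset\Pi}\Psi(\Gamma,\Pi\setminus\Gamma)=\int\E\,\Psi(\Gamma,\Pi)\prod_{p\in\Gamma}\rho(p)\,d\Gamma.\]

Let $\Gamma\subset Q$ be an antichain with points $(x_1,y_1),\dots,(x_m,y_m)$, listed from left to right. Its outer corners form the antichain
\[\Gamma^*=\{(x_1,2N),(x_2,y_1),\dots,(x_m,y_{m-1}),(2N,y_m)\}.\]
Let $\Omega(\Gamma)$ be the set of $z\in Q$ such that no $p\in\Gamma$ satisfies $p\leqq z$. It is the union of the open rectangles $(0,q)$, $q\in\Gamma^*$. Write $\Pi_\Gamma=\Pi\cap\Omega(\Gamma)$.

For a finite set $B\subset(0,2N]^2$, let $H_B(z)$ be the size of a longest chain among the points of $B$ that exceed $z$ in both coordinates. Define
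\[\Phi(B)=\mathbf 1_{\{L(B)\le k-1\}}\exp\Big(\int_Q(k-1-H_B)\,\partial_1\partial_2\log\rho\,dz\Big).\]

\begin{proposition}[Reversal Formula]\label{prop:rev}
On nonempty antichains, $\F_k$ has density $Z(\Gamma)\prod_{p\in\Gamma}\rho(p)$, where
\begin{equation}\label{eq:Z}
\boxed{Z(\Gamma)=\int\E\,\Phi(A\cup\Pi_\Gamma)\,dA.}
\end{equation}
Here $A$ ranges over sets consisting of $k-1$ points of $(0,x_1)\times\{2N\}$ and $k-1$ points of $\{2N\}\times(0,y_m)$.
\end{proposition}

\begin{proof}
We disregard null sets of coinciding coordinates. By the Mecke formula, the density has the stated form with $Z(\Gamma)$ the probability that $\Gamma$ is the $k$th front of $\Pi\cup\Gamma$. This happens exactly when $P=\Pi_\Gamma$ has $k-1$ fronts $P_1,\dots,P_{k-1}$ and $\Omega(P_{k-1})\subset\Omega(\Gamma)$.

Put $P^*=\bigcup_jP_j^*$. Disjoint antichains $P_1,\dots,P_{k-1}$ are the fronts of their union if and only if each point of $P_{j+1}$ lies above a point of $P_j$. This says that $\Omega(P_j)\subset\Omega(P_{j+1})$, or equivalently that each point of $P_j^*$ lies below a point of $P_{j+1}^*$. The last condition says that $P_{k-1}^*,\dots,P_1^*$ are obtained from $P^*$ by repeatedly removing \emph{maximal} points.

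Conversely, let $B$ have $k-1$ points on each of the top and right sides of $Q$, and suppose $L(B)\le k-1$. The points on either side form a chain. So $B$ has exactly $k-1$ maximal layers, and each contains one point from each side. Each layer is then the set of outer corners of a unique antichain.

Thus $P\mapsto P^*$ is a bijection from sets with $k-1$ fronts onto these sets $B$. It preserves Lebesgue measure, because it only re-pairs the coordinates according to their order. The conditions $P\subset\Omega(\Gamma)$ and $\Omega(P_{k-1})\subset\Omega(\Gamma)$ become $P^*\subset\overline{\Omega(\Gamma)}$.

It remains to compare the weights. Since $\log\rho=0$ on the top and right sides, $\log\rho(p)=\int_Q\mathbf 1_{\{p\leqq z\}}\partial_1\partial_2\log\rho\,dz$. For almost every $z$,
\[\sum_{p\in P_j}\mathbf 1_{\{p\leqq z\}}-\sum_{q\in P_j^*}\mathbf 1_{\{q\leqq z\}}=\mathbf 1_{\{z\notin\Omega(P_j)\}},\]
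and $z$ belongs to exactly $H_{P^*}(z)$ of the sets $\Omega(P_j)$. Therefore
\[\prod_{p\in P}\rho(p)=\Phi(P^*)\prod_{q\in P^*\cap Q}\rho(q).\]
Multiply by $\exp(-\int_{\Omega(\Gamma)}\rho)$ and integrate over $P^*$ to obtain \eqref{eq:Z}.
\end{proof}

The formula is useful because one extra point can increase $\Phi$ by at most a bounded factor.

\begin{lemma}\label{lem:var}
If $B_0\subset B_1\subset\dots\subset B_r$, then
\[\sum_{j<r}|\Phi(B_{j+1})-\Phi(B_j)|\le\Phi(B_0)\big(e^{CL(B_r\setminus B_0)}-1\big).\]
\end{lemma}

\begin{proof}
Put $G_j=L(B_j)+N^{-2}\int_QH_{B_j}$. This sequence is nondecreasing, and $G_r-G_0\le5L(B_r\setminus B_0)$. Since $|\partial_1\partial_2\log\rho|\le CN^{-2}$,
\[|\Phi(B_{j+1})-\Phi(B_j)|\le\Phi(B_j)\big(e^{C(G_{j+1}-G_j)}-1\big).\]
This includes the case where the indicator changes: it can only change from $1$ to $0$, and then $G_{j+1}-G_j\ge1$. By induction $\Phi(B_j)\le\Phi(B_0)e^{C(G_j-G_0)}$, and the sum telescopes.
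\end{proof}

We now return to the coordinates $(\sigma,\tau)$. Let $\mu$ be the measure $\prod_iJ(\sigma_i,\tau_i)\,d\sigma_i\,d\tau_i$ on antichains of all sizes. The law of $\F_k$ is $Z\,d\mu$, and we write $\pi=Z\prod_iJ(\sigma_i,\tau_i)$ for its Lebesgue density.

\subsection{Comparison with a Poisson process}

\begin{lemma}\label{lem:dom}
Let $\Xi$ be a Poisson process of rate one on $(-\Delta,\ell)$. For every measurable family $\mathcal A$ of finite sets, the coordinates of $\F_k$ satisfy
\[\P\big(\F_k\in\G_1,\ \{\sigma_2,\dots,\sigma_m\}\in\mathcal A\big)\le e^{C\Delta N^\eps}\,\P(\Xi\in\mathcal A).\]
\end{lemma}

\begin{proof}
Call $(\sigma_1,\tau_m)$ the \emph{ends} of an antichain, and let $\bar\pi$ be their marginal density for $\F_k$. Fix ends $(a,b)$ with $|a|,|b-\ell|\le\Delta$. Let $\mathcal H$ be the set of antichains with these ends such that
\[\tau_i-\sigma_{i+1}\ge2\Delta\quad(1\le i<m),\qquad|\tau_i-\sigma_i|\le10\Delta\quad(1\le i\le m),\]
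and no unit interval contains more than $N^\eps$ of the $\sigma_i$.

The volume of $\mathcal H$ is at least $e^{2\ell-C\Delta}$. To see this, cut $(\Delta,\ell-4\Delta)$ into $\lceil N^{1/4}\rceil$ intervals of equal length $r$. In each, place $\lfloor r\rfloor$ of the numbers $\sigma_{i+1}$ and $\lfloor r\rfloor$ of the numbers $\tau_i-3\Delta$, where $1\le i<m$. These configurations have volume
\[\big(r^{\lfloor r\rfloor}/\lfloor r\rfloor!\big)^{2\lceil N^{1/4}\rceil}\ge\exp\big(2\ell-10\Delta-CN^{1/4}\log N\big).\]
Since $\sqrt r=O(N^{3/8})$ is a power smaller than $\Delta$, binomial tail bounds show that at least half of this volume lies in $\mathcal H$.

Let $\Gamma\in\G_1$ have ends $(a,b)$, and let $\Gamma'\in\mathcal H$. Then $\Omega(\Gamma')\subset\Omega(\Gamma)$, and the difference lies in the strip $|\sigma-\tau|\le10\Delta$. Any chain in this strip lies in one of $O(N)$ fixed squares of side $C\Delta$. The range of $A$ in \eqref{eq:Z} is the same for $\Gamma$ and $\Gamma'$. Lemma \ref{lem:var}, independence and \eqref{eq:first} therefore give
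\[Z(\Gamma)\le Z(\Gamma')\,\E e^{CL(\Pi_\Gamma\setminus\Pi_{\Gamma'})}\le e^{C\Delta}Z(\Gamma').\]
By \eqref{eq:J}, both antichains satisfy $\sum_i|\log J(\sigma_i,\tau_i)|\le C\Delta N^\eps$. Averaging over $\Gamma'\in\mathcal H$, we obtain
\[\pi(\Gamma)\le e^{-2\ell+C\Delta N^\eps}\bar\pi(a,b).\]
Now integrate over $\Gamma$. For each $m$, the choices of $\tau_1,\dots,\tau_{m-1}$ have volume at most $e^{\ell+\Delta}$. The choices of $\{\sigma_2,\dots,\sigma_m\}\in\mathcal A$, summed over $m$, have volume at most $e^{\ell+\Delta}\P(\Xi\in\mathcal A)$. Finally, $\int\bar\pi\le1$.
\end{proof}

We measure the local excess of points on $\F_k$ by
\[\zeta(s)=\sum_{\sigma_j<s}e^{-(s-\sigma_j)/R}-R.\]

\begin{lemma}\label{lem:zeta}
For fixed $\alpha>0$, w.o.p.\ $|\zeta|\le CN^{0.491}$ on $[\alpha N,\ell]$ and $\int_{\alpha N}^\ell\zeta^2\le CRN$.
\end{lemma}

\begin{proof}
Cut $(0,\ell)$ into consecutive intervals $I_j$ with lengths in $[R,2R]$. For a point set, let $b_j$ be the supremum, over subintervals of $I_j$, of the absolute difference between the number of points and the length. For $\Xi$ the $b_j$ are independent, and $\P(b_j>x)\le Ce^{-cx^2/R}$ for $x\le R$. Use a union bound for the maximum and an exponential moment bound for $\sum_j\min(b_j,R)^2/R$. We find that
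\[\max_jb_j\le N^{0.491},\qquad\sum_jb_j^2\le CN,\]
except with probability $\exp(-cN^{0.462})$. Since $\Delta N^\eps=N^{0.461}$, Lemma \ref{lem:dom} and \eqref{eq:good} give the same bounds w.o.p.\ for $\{\sigma_2,\dots,\sigma_m\}$.

For $s\in I_j\cap[\alpha N,\ell]$, integration by parts on each interval gives
\[|\zeta(s)|\le C+C\sum_{i\le j}e^{-(j-i)}b_i.\]
Here the half-line to the left of $0$ contributes an exponentially small amount. Both assertions follow.
\end{proof}

\subsection{Derivatives of the density}

Fix $\alpha,K>0$. A real function $g\in C^1(\R)$ is \emph{admissible} if it is supported in $[\alpha N,\ell-\alpha N]$ and $\|g'\|_*\le K$. In particular $|g|\le K$. For such $g$, and for complex-valued $F\in C^1(\R)$ with $\|F\|_{C^1}<\infty$, put
\[S=\sum_ig(\sigma_i)-\int g,\qquad F^\#(y)=\sup_{|y'-y|\le K+1}\big(|F(y')|+|F'(y')|\big).\]
Inside an expectation, $S$ is evaluated at $\F_k$. Write $\partial_i=\partial/\partial\sigma_i$.

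\begin{lemma}\label{lem:force}
For $i\ge2$, $Z$ is absolutely continuous in $\sigma_i$ and $|\partial_iZ|\le CNZ$. For admissible $g$,
\[\int_{\G_1}|F(S)|\sum_{i\ge2}|g(\sigma_i)|\,|\partial_iZ|\,d\mu\le CN^{2\eps}\,\E F^\#(S).\]
\end{lemma}

\begin{proof}
Increasing $\sigma_i$ enlarges $\Omega(\Gamma)$ by moving the edge $\{\sigma_i\}\times(\tau_{i-1},\tau_i)$. For $i\ge2$ it leaves the range of $A$ unchanged. Put
\[D_q\Phi=\Phi(A\cup\Pi_\Gamma\cup\{q\})-\Phi(A\cup\Pi_\Gamma).\]
Adding the points in the order in which the edge meets them, the Mecke formula gives absolute continuity and
\[\partial_iZ=\int_{\tau_{i-1}}^{\tau_i}J(\sigma_i,\tau)\int\E\,D_{(\sigma_i,\tau)}\Phi\,dA\,d\tau.\]
Lemma \ref{lem:var} now gives $|\partial_iZ|\le CNZ$.

For the second bound we move all the edges at once. Choose a smooth $0\le\chi\le1$ that equals $1$ on $[\alpha N,\ell-\alpha N]$, is supported in $[\alpha N/2,\ell-\alpha N/2]$, and has $|\chi'|\le C/N$. Define
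\[\Theta(\Gamma)=\sum_i\chi(\sigma_i)\int_{\tau_{i-1}}^{\tau_i}J(\sigma_i,\tau)\int\E|D_{(\sigma_i,\tau)}\Phi|\,dA\,d\tau.\]
It suffices to bound $\int_{\G_1}|F(S)|\Theta\,d\mu$. Let $T_r$ move every $\sigma_i$ along the flow of $\chi$ for time $r$, and put $\delta=N^{-2\eps}$.

Fix $\Gamma\in\G_2$. Its ends are fixed by $T_r$. As $r$ runs through $[0,\delta]$, the edges sweep once through the region $\mathcal L=\Omega(T_\delta\Gamma)\setminus\Omega(\Gamma)$. By the Mecke formula, $\int_0^\delta\Theta(T_r\Gamma)\,dr$ is the expected total variation of $r\mapsto\Phi(A\cup\Pi_{T_r\Gamma})$, integrated over $A$. Since $\Pi\cap\mathcal L$ is independent of $\Pi_\Gamma$, Lemma \ref{lem:var} yields
\[\int_0^\delta\Theta(T_r\Gamma)\,dr\le Z(\Gamma)\,\E e^{CL(\Pi\cap\mathcal L)}.\]
The region $\mathcal L$ is contained in the union of the rectangles $[\sigma_i,\sigma_i+\delta]\times(\tau_{i-1},\tau_i]$. A chain that starts in the $i$th rectangle can visit the $j$th only if $j\le i$ and $\sigma_j\ge\sigma_i-\delta$. By (G2), it stays in $[\sigma_i,\sigma_i+\delta]\times[\tau_i-2N^\eps,\tau_i]$, which has area $2N^{-\eps}$. Also $m\le CN^{1+\eps}$. Hence \eqref{eq:first} gives
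\[\P(L(\Pi\cap\mathcal L)\ge j)\le N^2(CN^{-\eps})^j.\]
Splitting at $j=4/\eps$ shows that the exponential moment is bounded. Therefore
\begin{equation}\label{eq:sweep}
\int_0^\delta\Theta(T_r\Gamma)\,dr\le CZ(\Gamma)\qquad(\Gamma\in\G_2).
\end{equation}

For $0\le r\le\delta$ we have $T_{-r}\G_1\subset\G_2$. On $\G_2$, by (G2) and \eqref{eq:J}, the map $T_r$ changes $S$ by $O(\delta N^\eps)$, and its Jacobian with respect to $\mu$ is $\exp O(\delta m/N+\delta N^\eps)\le2$. Thus
\[\int_{\G_1}|F(S)|\Theta\,d\mu\le2\int_{\G_2}F^\#(S(\Gamma))\,\Theta(T_r\Gamma)\,d\mu(\Gamma).\]
Average over $r\in[0,\delta]$ and apply \eqref{eq:sweep}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Integration by parts}

\begin{proposition}[Gaussian Identity]\label{prop:stein}
For admissible $g$ and every $\beta>0$,
\begin{equation}\label{eq:stein}
2\,\E[SF(S)]=\E\int g(s)\big(F(S+g(s))-F(S)\big)ds+\mathcal E,
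\end{equation}
where $|\mathcal E|\le CN^{0.495}\,\E F^\#(S)+C_\beta N^{-\beta}\|F\|_{C^1}$.
\end{proposition}

\begin{proof}
Put $\zeta_i=\zeta(\sigma_i)=\sum_{j<i}e^{-(\sigma_i-\sigma_j)/R}-R$. Let $\xi_1=0$ and $\xi_i=g(\sigma_i)\zeta_i$ for $i\ge2$. We integrate $\sum_{i\ge2}\partial_i(\xi_iF(S)\pi)$ over all antichains.

There is no boundary term at $\sigma_m=\ell$, because $g(\ell)=0$. The face $\sigma_i=\sigma_{i+1}$, $1\le i<m$, contributes $(\xi_i-\xi_{i+1})F(S)\pi$. On this face $\xi_{i+1}-\xi_i=c_ig(\sigma_i)$, where $c_1=1-R$ and $c_i=1$ otherwise. Moreover, the $i$th point lies directly above the next one. Deleting it changes neither $\Omega(\Gamma)$ nor the ends, so by \eqref{eq:Z} it does not change $Z$. We parametrize the face by the remaining antichain and the deleted $\tau$-coordinate. After summing over $m$ we get
\begin{equation}\label{eq:ibp}
\int\sum_{i\ge2}\partial_i\big(\xi_iF(S)\pi\big)=-\E\sum_ic_i\,g(\sigma_i)F(S+g(\sigma_i))\int_{\tau_{i-1}}^{\tau_i}J(\sigma_i,\tau)\,d\tau.
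\end{equation}

By the first bound of Lemma \ref{lem:force}, every integrand is at most $\pi\|F\|_{C^1}$ times a polynomial in $N$ and $m$. Since $m\le\#\Pi$, the sums converge absolutely, and we may restrict both sides to the event in \eqref{eq:good} and Lemma \ref{lem:zeta}. This costs $O(N^{-\beta})\|F\|_{C^1}$. On that event $g(\sigma_1)=0$ and $g$ is supported in $(0,\tau_m)$.

On the right side of \eqref{eq:ibp} we have $|\sigma_i-\tau|\le\Delta$. Replacing the integrand by $g(\tau)F(S+g(\tau))$ changes it by at most $CF^\#(S)\int_{\tau-\Delta}^{\tau+\Delta}(\kappa+|g'|)$. So this side equals
\[-\E\int g(s)F(S+g(s))\,ds+O(\Delta)\,\E F^\#(S).\]

On the left side,
\[\partial_i\xi_i=g'(\sigma_i)\zeta_i-g(\sigma_i)(1+\zeta_i/R).\]
By (G2), \eqref{eq:J} and Lemma \ref{lem:zeta}, the terms containing $g'$ or $\partial_\sigma J$ contribute $O(N^{0.491+\eps})\E F^\#(S)$. By Lemmas \ref{lem:zeta} and \ref{lem:force}, those containing $\partial_iZ$ contribute $O(N^{0.491+2\eps})\E F^\#(S)$. Up to an error of the allowed size, therefore,
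\begin{equation}\label{eq:mid}
\E\Big[F(S)\sum_ig(\sigma_i)(1+\zeta_i/R)\Big]=\E\int g(s)F(S+g(s))\,ds.
\end{equation}

The function $\zeta$ jumps by $1$ at each $\sigma_i$ and satisfies $\zeta'=-1-\zeta/R$ in between. Integrating $g$ against $d\zeta$ and against $d(\zeta^2)$ gives
\begin{align*}
\frac1R\int g\zeta&=S+\int g'\zeta,\\
\sum_ig(\sigma_i)\zeta_i&=\int g\zeta+\frac1R\int g\zeta^2-\frac12\sum_ig(\sigma_i)-\frac12\int g'\zeta^2.
\end{align*}
By Lemma \ref{lem:zeta} and $m\le CN^{1+\eps}$, it follows that $R^{-1}\sum_ig(\sigma_i)\zeta_i=S+O(N^{0.491})$. The sum in \eqref{eq:mid} is thus $\int g+2S+O(N^{0.491})$, which proves \eqref{eq:stein}.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $g$ be admissible, possibly depending on $N$.
\begin{enumerate}
\item[(i)] If $N^{-1}\int g^2\to b$, then $S/\sqrt N\Rightarrow\mathcal N(0,b/2)$.
\item[(ii)] Put $\nu=\int g^2+N^{0.99}$. There are $c,C$ such that, for each fixed $K_1$ and all large $N$,
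\[\P(|S|\ge x)\le Ce^{-cx^2/\nu}\qquad\text{for }0\le x\le K_1\sqrt{\nu\log N}.\]
Moreover, $\E S^4\le C\nu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $F(y)=e^{\mathrm i\theta y/\sqrt N}$ in \eqref{eq:stein}. The characteristic function $\varphi$ of $S/\sqrt N$ then satisfies $\varphi'(\theta)=-\frac12b\theta\varphi(\theta)+o(1)$, locally uniformly in $\theta$. Hence $\varphi(\theta)\to e^{-b\theta^2/4}$.

For (ii), take $F(y)=e^{\theta\min(y,x)}$ with $0\le\theta\le x/\nu$. This choice is allowed by mollification. We have $F^\#\le CF$, and $F$ is bounded by a power of $N$. So $\varphi(\theta)=\E F(S)$ satisfies
\[\varphi'(\theta)\le\E[SF(S)]\le C(\theta\nu+\sqrt\nu)\varphi(\theta)+1.\]
Gronwall's inequality gives $\varphi(\theta)\le Ce^{C\theta^2\nu}$. Apply Markov's inequality with $\theta=cx/\nu$, and repeat with $-g$. The moment bound follows by taking $K_1$ large and using $|S|\le C(N+\#\Pi)$ on the remaining event.
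\end{proof}

\subsection{Proofs of the limit theorems}

Put $s_0=\tau(N)$. By the choice of $t_1$, we can fix $\alpha$ so that $s_0$ and $\sigma(N)$ lie in $[3\alpha N,\ell-3\alpha N]$ for all $k$ under consideration. Let $D$ be the function $s\mapsto\#\{i:\sigma_i\le s\}-s$, mollified at scale one. On $[2\alpha N,\ell-2\alpha N]$, each increment $D(s')-D(s)$ has the form $S$ for an admissible $g$ with $\int g^2\le|s'-s|$. On $\G_1$, mollifying or moving $s$ by $O(1)$ changes these counts by $O(N^\eps)$. Lemma \ref{lem:gauss}(ii) and a union bound now show that, with probability $1-O(N^{-\beta})$,
\begin{equation}\label{eq:modulus}
|D(s')-D(s)|\le C_\beta\sqrt{(|s'-s|+N^{0.99})\log N}
\end{equation}
for all $k$ and all $s,s'$ in this interval.

The fronts of $\Pi\cap[0,N]^2$ are the restrictions of the fronts of $\Pi$. For $0\le a\le1$, let
\[M(a)=\#\big(\F_k\cap([0,Na]\times[0,N])\big)=\#\{i:\tau_i\ge s_0,\ \sigma_i\le\sigma(Na)\}.\]
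On $\G_1$, replacing $\tau_i\ge s_0$ by $\sigma_i\ge s_0$ changes this count by $O(\Delta N^\eps)$. By \eqref{eq:stab}, $(\sigma(Na)-s_0)_+=N\Lambda_+(k/N,a)+O(1)$. Hence, w.o.p.\ and uniformly in $a$,
\begin{equation}\label{eq:count}
M(a)-N\Lambda_+(k/N,a)=D\big(s_0+N\Lambda_+(k/N,a)\big)-D(s_0)+O(N^{0.461}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lln}(ii) and (iii)]
Take $N=\sqrt n$. Given that $\Pi$ has $n$ points in $[0,N]^2$, these points divided by $N$ form the i.i.d.\ sample. The conditioning event has probability at least $c/N$, so our estimates survive it.

Suppose $u(X_i)\ge2t_0$. By Lemma \ref{lem:rate}, the depth $k$ of $X_i$ satisfies $|k/N-u(X_i)|\le N^{-0.54}$, so $k/N\in[t_0,t_1]$. We have $V_n(X_i)=M(a)$ with $a$ the first coordinate of $X_i$, and the front of $X_i$ has size $M(1)$. The bound for $V_n$ in (iii) follows from \eqref{eq:modulus}, \eqref{eq:count} and the Lipschitz continuity of $\Lambda$, once $t_0$ is small enough. The bound for $W_n$ follows too, since $\Lambda(u(x),1)\ge c$ on $\mathcal K$ when $(1,1)\notin\mathcal K$.

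If $u(X_i)<2t_0$, the front of $X_i$ lies in $\{u\le3t_0\}$, which is covered by two rectangles of area $Ct_0$. By \eqref{eq:first} for antichains, w.o.p.\ every such front has at most $C\sqrt{t_0n}$ points. Also $v(X_i)\le C\sqrt{t_0}$, and these constants do not depend on $t_0$. The Borel-Cantelli lemma and $t_0\to0$ give (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We first treat the Poisson sample, with $k/N\to t$. Consider
\[s\mapsto N^{-1/2}\big(D(s_0+Ns)-D(s_0)\big),\qquad0\le s\le\Lambda(t,1)+\alpha/2.\]
Lemma \ref{lem:gauss}(i), applied to mollified step functions, shows that its finite-dimensional distributions converge to those of $\mathcal B(s/2)$. Its linear interpolation on a grid of mesh $N^{-0.01}$ is tight, by the fourth moment bound and Kolmogorov's criterion. The interpolation error tends to zero by \eqref{eq:modulus}. Together with \eqref{eq:count}, this proves the theorem for a Poisson sample of intensity $N^2f$ on $[0,1]^2$.

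To pass to a fixed sample size, choose $t<t'<u(1,1)$. Put $O=\{x\in[0,1]^2:u(x)\le t'\}$ and $q=\int_Of\in(0,1)$. Let $Y_n$ be the process in the theorem, computed using only the points in $O$. By Lemma \ref{lem:rate}, it equals the original process with probability tending to one, in each model considered here. Let $n_O$ be the number of points in $O$, and put $G_n=(n_O-qn)/\sqrt{qn}$.

For $\theta\in\R$, let $\P_\theta$ be the Poisson law on $O$ with intensity $(n+\theta\sqrt{n/q})f$. It corresponds to $N=\sqrt n+O(1)$, which changes the centering by $O(1)$. So $Y_n$ has the same limit under every $\P_\theta$. The densities $d\P_\theta/d\P_0$ are bounded in $L^2$ and equal $\exp(\theta G_n-\theta^2/2)+o(1)$ in probability. Thus any subsequential limit $(Y,G)$ of $(Y_n,G_n)$ under $\P_0$ satisfies
\[\E\big[\Psi(Y)e^{\theta G-\theta^2/2}\big]=\E\,\Psi(Y)\]
for all $\theta$ and all bounded continuous $\Psi$. As $G$ is standard normal, $Y$ and $G$ are independent.

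The law of the i.i.d.\ sample restricted to $O$ has a bounded density with respect to $\P_0$. By the local limit theorem for Poisson variables, this density is
\[(1-q)^{-1/2}\exp\Big(-\frac{q\,G_n^2}{2(1-q)}\Big)+o(1).\]
By independence, weighting with it does not change the limit of $Y_n$.
\end{proof}

\section{A counterexample}\label{sec:counter}

The length $\Lambda$ decreases when the slope of a level curve oscillates. We produce large oscillations by superposing small ones on many scales, while changing $u_{x_1}u_{x_2}$ very little. In this section subscripts on $\psi$ and $\Psi$ denote partial derivatives.

\begin{lemma}\label{lem:block}
For each $\delta>0$ there is a smooth function $\psi$ on $\R^2$ such that:
\begin{enumerate}
\item[(i)] $\psi_1,\psi_2>0$ and $|\log(\psi_1\psi_2)|\le\delta$;
\item[(ii)] $\psi(y)=y_1+y_2$ when $|y_1+y_2|\ge\delta$;
\item[(iii)] $\psi(y)=A(y_1)+B(y_2)$ near $\{\psi=0\}$, where $\sup_s|A(s)-\lambda s|\le\delta$ for some $\lambda\in(0,\frac12]$.
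\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\eta>0$, and define $A_1,B_1$ through their inverses:
\[A_1^{-1}(s)=\int_0^se^{\eta\cos r}dr,\qquad B_1^{-1}(s)=\int_0^se^{-\eta\cos r}dr.\]
Then $A_1'(y_1)B_1'(y_2)=1$ wherever $A_1(y_1)+B_1(y_2)=0$. Both functions equal $\lambda_1s$ plus a periodic function of $C^1$ norm $O(\eta)$, where
\[1-O(\eta)\le\lambda_1=2\pi\Big/\int_0^{2\pi}e^{\eta\cos r}dr<1.\]
Take a smooth cutoff $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put
\[\Psi(y)=y_1+y_2+\chi(y_1+y_2)\big(A_1(y_1)+B_1(y_2)-y_1-y_2\big).\]
Then $\nabla\Psi=(1,1)+O(\eta)$, $\Psi=A_1+B_1$ on $\{|\Psi|\le\frac14\}$, and $\Psi_1\Psi_2=1$ on $\{\Psi=0\}$.

Starting from $\psi^1=\Psi$, we construct smooth functions $\psi^j$ with positive partial derivatives and the following properties.
\begin{itemize}
\item $\psi^j=y_1+y_2$ for $|y_1+y_2|\ge1$, and $\psi^j=A_j(y_1)+B_j(y_2)$ on $\{|\psi^j|\le r_j\}$ for some $r_j\in(0,1)$.
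\item $\log A_j'$ and $\log B_j'$ are bounded and Lipschitz, and $A_j(s)-\lambda_1^js$ is bounded.
\item $|\log(\psi^j_1\psi^j_2)|$ is at most $(1-2^{-j})\eta$ on $\{\psi^j=0\}$, and at most $C\eta$ everywhere, with $C$ absolute.
\end{itemize}
Given $\psi^j$ and a small $r<r_j$, replace $\psi^j$ on $\{|\psi^j|\le r\}$ by $r\Psi(A_j(y_1)/r,B_j(y_2)/r)$. The result $\psi^{j+1}$ is smooth. It has the first two properties with $A_{j+1}=rA_1(A_j/r)$, $B_{j+1}=rB_1(B_j/r)$ and $r_{j+1}=r/4$.

On the modified set, the product of its partial derivatives is $(A_j'B_j')(\Psi_1\Psi_2)$. If $r$ is small enough, $|\log(A_j'B_j')|\le(1-2^{-j-1})\eta$ throughout this set. The second factor is $1+O(\eta)$, and it equals $1$ on the new zero set. This gives the third property.

Choose $\eta$ with $C\eta\le\delta$, then $j$ with $\lambda_1^j\le\frac12$, and take $\psi(y)=r\psi^j(y/r)$ with $r$ small.
\end{proof}

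\begin{proof}[Proof of Theorem \ref{thm:counter}]
For $j\ge1$ put $s_j=-1+2^{-j}$ and $\delta_j=10^{-j}$, and let $\psi^{(j)}$ be given by Lemma \ref{lem:block} with $\delta=\delta_j$. The strips $|y_1+y_2-s_j|\le\delta_j$ are disjoint. Let $\psi(y)=s_j+\psi^{(j)}(y_1,y_2-s_j)$ on the $j$th strip, and $\psi(y)=y_1+y_2$ elsewhere. By monotonicity, $|\psi-y_1-y_2|\le2\delta_j$ on the $j$th strip. Hence $\psi$ is also differentiable on the line $y_1+y_2=-1$, with gradient $(1,1)$.

With $y_i=\log x_i$, define
\[u(x)=2e^{\psi(y)/2},\qquad f=u_{x_1}u_{x_2}=e^{\psi-y_1-y_2}\psi_1\psi_2.\]
Then $f$ is positive and continuous, and $f=1$ on $\{x_1x_2\le e^{-1}\}$.

We check that $u=d_f(0,\cdot)$. Along any nondecreasing Lipschitz curve, $(u\circ\gamma)'\ge2\sqrt{f\gamma_1'\gamma_2'}$ almost everywhere, so $d_f(0,x)\le u(x)$. For equality, follow the direction field $(u_{x_2},u_{x_1})$ backwards from $x$ to the region $\{x_1x_2\le e^{-1}\}$, and then go straight to the origin.

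Let $m(t)$ be the integral of $f$ over $\{u\le t\}\cap[0,1]^2$. For $t=2e^{s/2}$ with $-1<s<0$,
\[m'(t)=\int u_{x_1}\,dx_1=\frac t2\int\psi_1\,dy_1,\]
where both integrals run along $\{u=t\}\cap[0,1]^2$. The last integral equals $|s|$ when $s$ lies between two strips. For $s=s_j$ it is at most $|s_j|/2+3\delta_j$, by Lemma \ref{lem:block}(iii). So $m'$ has no limit at $t_*=2e^{-1/2}$. Normalizing $f$ to a probability density only rescales $u$, $m$ and $t_*$.

Now let $\F_k$ be the fronts of an i.i.d.\ sample with this density. Almost surely $n^{-1/2}U_n\to u$ uniformly, and the empirical measure converges to $f\,dx$. Fix such an outcome, and suppose that $n^{-1/2}V_n$ converges uniformly to a continuous $\hat v$. Since $u$ is strictly increasing in each variable, the rightmost point of $\F_k$ is within $o(1)$ of $(1,h_{k/\sqrt n}(1))$, uniformly for $k/\sqrt n$ near $t_*$. Hence
\[n^{-1/2}\#\F_k=\hat v\big(1,h_{k/\sqrt n}(1)\big)+o(1).\]
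Summing over $a\le k/\sqrt n\le b$ gives $m(b)-m(a)=\int_a^b\hat v(1,h_t(1))\,dt$ for $a,b$ near $t_*$. Then $m$ is $C^1$ near $t_*$, a contradiction.
\end{proof}

\section{Conclusion}

We have proved the planar continuum limits of \cite{ACO} for positive $C^2$ densities and shown that they can fail for continuous ones. The error along a front is Brownian, with variance half the limiting rank. Three questions are not settled here.
\begin{enumerate}
\item What is the weakest modulus of continuity of $f$ that gives uniform convergence? Our results also leave out densities that vanish somewhere.
\item Proposition \ref{prop:rev} describes one front at a time. It would be interesting to find the joint fluctuations of nearby fronts, and to decide whether the factor $\sqrt{\log n}$ in Theorem \ref{thm:lln} is necessary.
\item The equations proposed in \cite{ACO} for dimensions $d\ge3$ remain conjectural. The bijection between inner and outer corners is specific to the plane, so those dimensions need a different argument.
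\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ACO} B.~Abbasi, J.~Calder and A.~M. Oberman. Anomaly detection and classification for streaming data using PDEs. arXiv:1608.04348, 2016.
\bibitem{AD95} D.~Aldous and P.~Diaconis. Hammersley's interacting particle process and longest increasing subsequences. \emph{Probab. Theory Related Fields}, 103:199--213, 1995.
\bibitem{AD99} D.~Aldous and P.~Diaconis. Longest increasing subsequences: from patience sorting to the Baik-Deift-Johansson theorem. \emph{Bull. Amer. Math. Soc.}, 36:413--432, 1999.
\bibitem{BDHT} Z.-D. Bai, L.~Devroye, H.-K. Hwang and T.-H. Tsai. Maxima in hypercubes. \emph{Random Structures Algorithms}, 27:290--309, 2005.
\bibitem{BDJ} J.~Baik, P.~Deift and K.~Johansson. On the distribution of the length of the longest increasing subsequence of random permutations. \emph{J. Amer. Math. Soc.}, 12:1119--1178, 1999.
\bibitem{CEH} J.~Calder, S.~Esedo\=glu and A.~O. Hero. A Hamilton-Jacobi equation for the continuum limit of nondominated sorting. \emph{SIAM J. Math. Anal.}, 46:603--638, 2014.
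\bibitem{CG} E.~Cator and P.~Groeneboom. Hammersley's process with sources and sinks. \emph{Ann. Probab.}, 33:879--903, 2005.
\bibitem{CC} B.~Cook and J.~Calder. Rates of convergence for the continuum limit of nondominated sorting. arXiv:2006.05953, 2020.
\bibitem{deb} K.~Deb, A.~Pratap, S.~Agarwal and T.~Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. \emph{IEEE Trans. Evol. Comput.}, 6:182--197, 2002.
\bibitem{DZ} J.-D. Deuschel and O.~Zeitouni. Limiting curves for i.i.d.\ records. \emph{Ann. Probab.}, 23:852--878, 1995.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{PS} M.~Pr\"ahofer and H.~Spohn. Scale invariance of the PNG droplet and the Airy process. \emph{J. Stat. Phys.}, 108:1071--1106, 2002.
\bibitem{Stein} C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
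\bibitem{V} G.~Viennot. Une forme g\'eom\'etrique de la correspondance de Robinson-Schensted. In \emph{Combinatoire et repr\'esentation du groupe sym\'etrique}, Lecture Notes in Math.~579, pages 29--58. Springer, 1977.
\end{thebibliography}

\end{document}
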